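\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Hautus Criterion for Sampled-data Stabilization of Analytic and
Quasi-analytic Systems under Large Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider families of linear systems on Banach spaces with $m$ inputs and
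finitely many bounded outputs. The semigroups are assumed to be analytic, or
quasi-analytic, with common bounds, and the control operators may be unbounded
subject to a common smoothing estimate. We prove that one linear periodic
sampled-data controller stabilizes the whole family, with a common exponential
bound, if and only if the Hautus tests hold uniformly. The family need not be
small or compact. The controller can be chosen with $m+2$ states, and with a
linear-quadratic cost arbitrarily close to that attainable when the plant and
its state are known. For relatively bounded perturbations of an analytic
generator with small leading constant, we obtain an exact description of the
perturbation sizes that such a controller can tolerate. Quasi-analyticity is the
precise threshold: in every non-quasi-analytic Denjoy--Carleman class satisfying
a mild growth condition, the criterion fails for a family of rank-one
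perturbations.
\end{abstract}

\section{Introduction}
In this paper, we ask how large a set of perturbations of an
infinite-dimensional system can be handled by one linear sampled-data
controller.

Sampled-data stabilization of a known infinite-dimensional plant is well
developed; see, e.g., \cite{RT,LRT,Logemann,KK}. For uncertain plants, Wakaiki
and Yamamoto \cite{WY} proved that a given exponentially stable sampled-data
loop remains stable under sufficiently small Miyadera--Voigt perturbations and,
if the semigroup is analytic, under sufficiently small relatively bounded
perturbations. Wakaiki \cite{W} treated unbounded control operators and small
Desch--Schappacher perturbations. These results concern a fixed controller and
rest on the closeness of the perturbed semigroup to the nominal one. They leave
open how much uncertainty can be tolerated when the controller is ours to choose.

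Large uncertainty in infinite dimensions is usually handled by nonlinear adaptive
or switching schemes \cite{LM,SK,GKR}. In finite dimensions, linear periodic
controllers are an alternative. They stabilize finite families of plants
\cite{KPT}, and Miller \cite{Miller} showed that one such controller achieves
nearly optimal linear-quadratic performance on a compact set of controllable and
observable single-input single-output plants of fixed order; see also
\cite{LuoMiller}. Miller's theorem is the closest predecessor of our work. We
obtain a necessary and sufficient condition in infinite dimensions, without
compactness, and we identify the regularity of the semigroup on which it depends.

A \emph{plant} $(A,B,C)$ is a system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\quad y(t)=Cx(t)\quad\forall t\ge0;\qquad x(0)=x^0\in X,
\end{equation}
where $A$ generates a strongly continuous semigroup $T(t)$ on a real Banach
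space $X$, $B\in\cL(\R^m,X_{-1})$, and $C\in\cL(X,\R^\ell)$. Here $X_{-1}$ is the
extrapolation space of $A$. Let $\cS$ be a set of plants with the same $m$ and
$\ell$. Their state spaces may differ. For a nondecreasing sequence
$\mu=(\mu_n)_{n\ge1}$ of positive numbers, put $M_0:=1$ and
$M_n:=\mu_1\cdots\mu_n$.

\begin{definition}[Regularity]\label{def:class}
The family $\cS$ is \emph{uniformly of class $\mu$} if there exist $c_0\ge1$,
$\theta\in(0,1]$, and a function $\nu:(0,1]\to[1,\infty)$ such that every plant
in $\cS$ satisfies $T(t)X\subset\dom(A)$ and
\begin{gather}
\|T(t)\|\le c_0,\qquad \|C\|\le c_0,\qquad \|T(t)B\|\le c_0t^{\theta-1},
\label{eq:basic}\\
\|A^nT(t)\|\le\nu(t)^nM_n \label{eq:class}
\end{gather}
for all $t\in(0,1]$ and $n\ge1$. The class is \emph{quasi-analytic} if
$\sum_n1/\mu_n=\infty$.
\end{definition}

The main case is that of a \emph{uniformly analytic} family, for which
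\eqref{eq:basic} holds and $\|AT(t)\|\le c_0/t$ on $(0,1]$. Then
$\|A^nT(t)\|\le(c_0n/t)^n\le(ec_0/t)^nn!$, so we may take $\mu_n=n$.

A \emph{controller} with sampling period $h>0$ is a system
\begin{subequations}\label{eq:controller}
\begin{align}
v_{k+1}&=P_kv_k+Q_ky(kh),\\
u(kh+t)&=U_kv_k+V_ky(kh)\qquad\forall t\in[0,h),~\forall k\in\mathbb Z_+,
\end{align}
\end{subequations}
with real matrices $P_k,Q_k,U_k,V_k$. Its \emph{order} is the dimension of $v_k$.
It is \emph{periodic} if the matrices are periodic in $k$. Throughout,
$\omega\ge0$.

\begin{definition}[Stabilization]
A controller \emph{stabilizes $\cS$ with decay rate greater than $\omega$} if
there exist $K\ge1$ and $\widetilde\omega>\omega$ such that, for every plant in
$\cS$ and all $x^0$ and $v_0$,
\[
\|x(t)\|+|v_{\lfloor t/h\rfloor}|\le Ke^{-\widetilde\omega t}(\|x^0\|+|v_0|)
\qquad\forall t\ge0.
\]
\end{definition}

\begin{definition}[Uniform Hautus condition]
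The family $\cS$ satisfies the \emph{uniform Hautus condition at $\omega$} if
there exists $\gamma>0$ such that the following hold for the complexification of
every plant in $\cS$ and every $\lambda\in\C$ with $\re\lambda\ge-\omega$:
\begin{itemize}
\item[(H1)] $\|(\lambda-A)x\|+|Cx|\ge\gamma\|x\|$ for all $x\in\dom(A)$.
\item[(H2)] For every $f\in X$, there exist $x\in X$ and $u\in\C^m$ with
$(\lambda-A)x-Bu=f$ and $\gamma(\|x\|+|u|)\le\|f\|$.
\end{itemize}
\end{definition}

This condition examines one plant at a time. It imposes no relation between
different plants, apart from the common constant. For each plant, define
\[
J^*(x^0):=\inf_u\int_0^\infty\big(|y(t)|^2+|u(t)|^2\big)dt,
\]
where $u$ ranges over all locally bounded measurable inputs. This is the best
cost available to a designer who knows the plant and $x^0$. Our main result is
the following.

\begin{theorem}\label{thm:main}
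Suppose that $\cS$ is uniformly of a quasi-analytic class; for instance, let
$\cS$ be uniformly analytic. Then the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] Some periodic controller stabilizes $\cS$ with decay rate greater
than $\omega$.
\item[\rm(b)] $\cS$ satisfies the uniform Hautus condition at $\omega$.
\item[\rm(c)] For every $\epsilon>0$ and all sufficiently small $h>0$, there is a
periodic controller of order $m+2$ with sampling period $h$ that stabilizes $\cS$
with decay rate greater than $\omega$ and achieves
\[
\int_0^\infty\big(|y(t)|^2+|u(t)|^2\big)dt\le J^*(x^0)+\epsilon\|x^0\|^2
\]
for every plant in $\cS$ and all initial states.
\end{itemize}
\end{theorem}

The order $m+2$ depends neither on the size of the uncertainty nor on the number
of unstable modes. The theorem also covers finite-dimensional plants whose orders
are unbounded, provided that $\|A\|$, $\|B\|$, and $\|C\|$ have a common bound.

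As in \cite{WY}, let $\cP_{\alpha,\beta}(A)$ be the set of linear operators
$D:\dom(A)\to X$ such that
\[
\|Dx\|\le\|x\|_{\alpha,\beta}:=\alpha\|Ax\|+\beta\|x\|\qquad\forall x\in\dom(A).
\]
The next result decides, from the nominal plant alone, whether this whole set can
be tolerated. We regard a complex plant as a real plant with twice as many inputs
and outputs, so the controller is linear over $\R$.

\begin{corollary}\label{cor:margin}
Let $A$ generate an analytic semigroup on a complex Banach space $X$, and let
$B\in\cL(\C^m,X)$ and $C\in\cL(X,\C^\ell)$. There exists $\alpha_0>0$, depending
only on $A$, such that the following holds for all $\alpha\in(0,\alpha_0]$ and all
$\beta>0$. Some periodic controller stabilizes
$\{(A+D,B,C):D\in\cP_{\alpha,\beta}(A)\}$ with decay rate greater than $\omega$ if
and only if there exists $d>1$ such that, whenever $\re\lambda\ge-\omega$,
\begin{subequations}\label{eq:margin}
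\begin{align}
\|(\lambda-A)x\|&\ge d\,\|x\|_{\alpha,\beta}&&\forall x\in\dom(A)\cap\ker C,
\label{eq:margin1}\\
\sup_{\|x\|_{\alpha,\beta}\le1}|\langle(\lambda-A)x,x^*\rangle|&\ge d\,\|x^*\|
&&\forall x^*\in\ker B^*.\label{eq:margin2}
\end{align}
\end{subequations}
\end{corollary}

The second theorem shows that the regularity assumption of
Theorem~\ref{thm:main} is sharp.

\begin{theorem}\label{thm:sharp}
Suppose that $\sum_n1/\mu_n<\infty$ and that $\mu_n/n^p$ is nonincreasing for some
$p>0$. For every $\epsilon\in(0,1/2]$, there exist a single-input single-output
plant $(A,B,C)$ on a Hilbert space $X$, with $B$ bounded, and a rank-one operator
$D_0\in\cL(X)$ of norm one such that
\[
\cS:=\{(A+sD_0,B,C):-\epsilon\le s\le\epsilon\}
\]
has the following properties. It is uniformly of class $\mu$ and satisfies the
uniform Hautus condition at every $\omega\ge0$. Nevertheless, for every controller
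\eqref{eq:controller}, periodic or not, some plant in $\cS$ has an unbounded
closed-loop trajectory.
\end{theorem}

For example, the Hautus criterion is valid for $\mu_n=n\log(n+1)$. It fails for
$\mu_n=n\log^s(n+1)$ and for the Gevrey classes $\mu_n=n^s$, whenever $s>1$.

To prove Theorem~\ref{thm:main}, we first construct a nearly optimal feedback that
is linear in the future free response of the plant and continuous in its impulse
response. We then evaluate this feedback by linear operations on output samples.
From \cite{LuoMiller,Miller} we take the idea of approximating the feedback by a
polynomial in the plant data, and of letting the plant perform the multiplications
by feeding measured quantities back into it. In that setting, finitely many Markov
parameters determine the plant. Here no finite list of parameters does, and all
Markov parameters may vanish, as they do for a heat equation with separated
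actuator and sensor. We use quasi-analytic continuation instead. It predicts the
free response accurately enough to isolate the effect of an arbitrarily weak
pulse, and it extends that effect from an arbitrarily short interval to the whole
horizon.

Section~2 contains the continuation lemma. In Section~3, we study the uniform
Hautus condition and construct the plant-dependent feedback.
Theorem~\ref{thm:main} and Corollary~\ref{cor:margin} are proved in Section~4, and
Theorem~\ref{thm:sharp} in Section~5. Section~6 gives examples.

\paragraph*{Notation and terminology}
We write $\mathbb Z_+$ for the nonnegative integers, $|\cdot|$ for Euclidean
norms, $\cL(X,Y)$ for the bounded linear operators from $X$ to $Y$, and
$R(\lambda,A):=(\lambda-A)^{-1}$. The extensions of $A$ and $T(t)$ associated with
$X_{-1}$ keep their names. A real space is complexified with the norm
$\|x_1+ix_2\|:=\sup_\varphi\|x_1\cos\varphi+x_2\sin\varphi\|$. The letter $c$
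denotes a constant that may change from line to line but never depends on the
plant in $\cS$ or on its initial state.

\section{Preliminaries}
Until the end of the proof of Theorem~\ref{thm:main}, the family $\cS$ is
uniformly of a quasi-analytic class $\mu$. For a locally bounded input, the state
\[
x(t)=T(t)x^0+\int_0^tT(t-s)Bu(s)ds
\]
is continuous in $X$. By \eqref{eq:basic}, for each $\tau>0$ there is $c$ such that
\begin{equation}\label{eq:state}
\|T(t)\|\le c,\qquad
\|x(t)-T(t)x^0\|\le c\int_0^t(t-s)^{\theta-1}|u(s)|ds\qquad\forall t\in[0,\tau].
\end{equation}
The semigroup is smooth on $(0,\infty)$ in the operator norm, and
$T^{(n)}(t)=A^nT(t_0)T(t-t_0)$ for $0<t_0<t$. Hence, for each compact interval
$I\subset(0,\infty)$, there is $c$ such that
\begin{equation}\label{eq:derivatives}
\|T^{(n)}(t)\|+\|T^{(n)}(t)B\|\le c^{n+1}M_n
\qquad\forall t\in I,~\forall n\in\mathbb Z_+.
\end{equation}
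We denote the impulse response and the step response of a plant by
\[
g(t):=CT(t)B,\qquad G(t):=\int_0^tg(s)ds.
\]

We recall the Denjoy--Carleman theorem. Part (i) extends to functions with values
in a Banach space, by composing them with functionals.

\begin{theorem}[{\cite[Theorems 1.3.5 and 1.3.8]{Hormander}}]\label{thm:DC}
Let $\mu$ be a nondecreasing positive sequence.
\begin{itemize}
\item[\rm(i)] Suppose that $\sum_n1/\mu_n=\infty$. If a smooth function $f$ on a
compact interval satisfies $|f^{(n)}|\le c^{n+1}M_n$ for all $n\in\mathbb Z_+$ and
vanishes on a nondegenerate subinterval, then $f=0$.
\item[\rm(ii)] Suppose that $\sum_n1/\mu_n<\infty$. Then there is a nonzero smooth
function $b\ge0$ on $\R$, supported in $[1,2]$, such that
$|b^{(n)}|\le c^{n+1}M_n$ for some $c$ and all $n\in\mathbb Z_+$.
\end{itemize}
\end{theorem}

Uniqueness and compactness together produce linear predictors that do not depend
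on the plant.

\begin{lemma}\label{lem:predict}
For all $t,d,\eta>0$, there exist finitely many rational numbers $r_n\in(0,d)$ and
real numbers $a_n$ such that, for every plant in $\cS$, all $x\in X$, and all
indices $i,j$,
\[
\Big|(CT(t)x)_i-\sum_na_n(CT(r_n)x)_i\Big|\le\eta\|x\|,\qquad
\Big|G_{ij}(t)-\sum_na_nG_{ij}(r_n)\Big|\le\eta.
\]
\end{lemma}

\begin{proof}
Take a compact interval $I\subset(0,\infty)$ containing $t$ and $[d/2,d]$. By
\eqref{eq:derivatives} and $M_{n-1}\le M_n/\mu_1$, the functions $G_{ij}$ and
$(CT(\cdot)x)_i$ with $\|x\|\le1$ all belong to
\[
\mathcal K:=\{f\in C^\infty(I,\R):|f^{(n)}|\le c^{n+1}M_n\ \text{for all }n\in\mathbb Z_+\}
\]
for a suitable $c$. This set is convex and symmetric, and it is compact in $C(I)$
by the Arzel\`a--Ascoli theorem. Enumerate the rationals in $(d/2,d)$ as
$r_1,r_2,\dots$. The compact sets
\[
\{f\in\mathcal K:f(r_1)=\dots=f(r_N)=0,\ f(t)=\eta\}
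\]
decrease with $N$, and their intersection is empty by Theorem~\ref{thm:DC}(i).
Thus one of them is empty. For this $N$, the point $(0,\dots,0,\eta)$ lies outside
the compact convex set $\{(f(r_1),\dots,f(r_N),f(t)):f\in\mathcal K\}$. Strict
separation gives numbers $a_0,\dots,a_N$ with
\[
a_0f(t)-\sum_{n=1}^Na_nf(r_n)<a_0\eta\qquad\forall f\in\mathcal K.
\]
The choice $f=0$ shows that $a_0>0$. Divide by $a_0$ and use the symmetry of
$\mathcal K$.
\end{proof}

For $\tau>0$, let $\cG_\tau$ be the closure in $L^1((0,\tau),\R^{\ell\times m})$ of
the set of impulse responses of the plants in $\cS$. The next lemma explains why
$\cS$ itself need not be compact.

\begin{lemma}\label{lem:compact}
The set $\cG_\tau$ is compact. The polynomials in the functions
$g\mapsto G_{ij}(t)=\int_0^tg_{ij}(s)ds$, $0<t\le\tau$, are dense in
$C(\cG_\tau,\R)$.
\end{lemma}

\begin{proof}
The impulse responses are bounded by $ct^{\theta-1}$ and are equicontinuous on
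compact subsets of $(0,\tau]$. This gives compactness. The functions
$g\mapsto G_{ij}(t)$ are continuous and separate points, so the Stone--Weierstrass
theorem applies.
\end{proof}

\section{Uniform Hautus condition and plant-dependent feedback}
The aim of this section is Proposition~\ref{prop:feedback}, which provides a nearly
optimal feedback depending continuously on the impulse response. We begin with the
necessity of the Hautus condition.

\begin{proposition}\label{prop:necessity}
If a periodic controller stabilizes $\cS$ with decay rate greater than $\omega$,
then $\cS$ satisfies the uniform Hautus condition at $\omega$.
\end{proposition}

\begin{proof}
Let $v_0=0$ and $\re\lambda\ge-\omega$. The closed loop satisfies
$\|x(t)\|+|u(t)|\le ce^{-\widetilde\omega t}\|x^0\|$. The Laplace transforms of $x$
and $u$ therefore satisfy
\[
(\lambda-A)\widehat x(\lambda)-B\widehat u(\lambda)=x^0,\qquad
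\|\widehat x(\lambda)\|+|\widehat u(\lambda)|\le
\frac{c\|x^0\|}{\widetilde\omega-\omega}.
\]
Taking for $x^0$ the real and imaginary parts of $f$, we obtain (H2).

Choose $L>0$ with $Ke^{-\widetilde\omega L}\le e^{-\omega L}/4$. By
\eqref{eq:state} and induction over the sampling instants in $[0,L]$, the input on
$[0,L]$ is bounded by $c\sup_{s\le L}|CT(s)x^0|$. Using \eqref{eq:state} once more
and treating real and imaginary parts separately, we get
\begin{equation}\label{eq:nec}
\|T(L)x\|\le\tfrac12e^{-\omega L}\|x\|+c\sup_{0\le s\le L}|CT(s)x|
\end{equation}
for all $x$ in the complexification. For $x\in\dom(A)$ and $f:=(\lambda-A)x$, we have
\[
T(s)x=e^{\lambda s}x-\int_0^se^{\lambda(s-r)}T(r)f\,dr.
\]
Moreover, $e^{-\omega L}\le|e^{\lambda L}|$ and
$|e^{\lambda s}|\le e^{\omega L}|e^{\lambda L}|$ for $s\in[0,L]$. Substituting into
\eqref{eq:nec} and dividing by $|e^{\lambda L}|$ yields
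$\|x\|\le\frac12\|x\|+c(\|f\|+|Cx|)$. This is (H1).
\end{proof}

For a single plant, the relation of stabilizability to Hautus tests and to weak
observability inequalities is well known; see, e.g., \cite{BT} and \cite{TWX},
respectively. We need uniform constants. The following lemma assumes no strong
continuity at $0$, so it applies to $\ell^\infty$-sums of semigroups and of their
adjoints. Its proof uses the standard device of passing to bounded sequences modulo
null sequences.

\begin{lemma}\label{lem:observability}
Let $E$ and $Y$ be complex Banach spaces. Let $S(t)\in\cL(E)$ and
$O(t)\in\cL(E,Y)$, $t>0$, satisfy $S(t+s)=S(t)S(s)$ and $O(t+s)=O(t)S(s)$. Suppose
that $S$ is bounded on $(0,1]$ and smooth in the operator norm, and that on each
compact subinterval of $(0,\infty)$ we have $\|S^{(n)}\|\le c^{n+1}M_n$ for some $c$
and all $n\in\mathbb Z_+$. Suppose also that, for some $\gamma>0$,
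\begin{equation}\label{eq:abstractH}
\gamma\|S(t)x\|\le\|\lambda S(t)x-S'(t)x\|+\|O(t)x\|
\end{equation}
whenever $x\in E$, $t>0$, and $\re\lambda\ge-\omega$. Then for every sufficiently
large $L$, there is $c$ such that
\begin{equation}\label{eq:weakobs}
\|S(L)x\|\le\tfrac14e^{-\omega L}\|x\|+c\int_1^2\|O(s)x\|ds\qquad\forall x\in E.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde E$ be the space of bounded sequences in $E$ modulo null sequences,
with norm $\limsup_n\|x_n\|$, and define $\widetilde Y$ likewise. Acting termwise,
$S$ and $O$ induce operator functions $\widetilde S$ and $\widetilde O$ that satisfy
all the hypotheses. The closed subspace $N:=\bigcap_{t>0}\ker\widetilde O(t)$ is
invariant under $\widetilde S$. Let $N_0$ be the closure of the subspace
$N_1:=\bigcup_{t>0}\widetilde S(t)N$.

On $N_0$, the operators $\widetilde S(t)$ form a strongly continuous semigroup that
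is norm continuous for $t>0$. Let $A_0$ be its generator. The subspace $N_1$ is
dense, invariant, and contained in $\dom(A_0)$, so it is a core. Hence
\eqref{eq:abstractH} gives
\[
\|(\lambda-A_0)x\|\ge\gamma\|x\|\qquad\forall x\in\dom(A_0),\quad\re\lambda\ge-\omega.
\]
Boundary points of the spectrum are approximate eigenvalues, so the half-plane
$\re\lambda\ge-\omega$ contains none. Since it is connected and meets the resolvent
set, it lies in the resolvent set, and $\|R(\lambda,A_0)\|\le1/\gamma$ there. Thus
the spectral bound of $A_0$ is at most $-\omega-\gamma$. For eventually norm
continuous semigroups, the spectral bound equals the growth bound
\cite[Corollary~IV.3.11]{EN}. Since $\widetilde S(1)N\subset N_0$, it follows that
\begin{equation}\label{eq:onN}
\big\|\widetilde S(L)|_N\big\|<\tfrac14e^{-\omega L}
\end{equation}
for all sufficiently large $L$.

Fix such an $L$, and suppose that \eqref{eq:weakobs} fails for every $c$. Then there
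are unit vectors $x_n$ with
\[
\|S(L)x_n\|>\tfrac14e^{-\omega L}+n\int_1^2\|O(s)x_n\|ds.
\]
The integrals tend to zero, and $O$ is Lipschitz continuous on $[1,2]$. Therefore
the class $\widetilde x$ of $(x_n)$ satisfies $\widetilde O(s)\widetilde x=0$ for
all $s\in[1,2]$. Because
$\widetilde O(s)=\widetilde O(s_0)\widetilde S(s-s_0)$ for $0<s_0<s$,
Theorem~\ref{thm:DC}(i) applies on every compact subinterval of $(0,\infty)$ and
shows that $\widetilde x\in N$. But $\|\widetilde x\|=1$ and
$\|\widetilde S(L)\widetilde x\|\ge e^{-\omega L}/4$, which contradicts
\eqref{eq:onN}.
\end{proof}

In the rest of this section, $\cS$ satisfies the uniform Hautus condition at
$\omega$.

\begin{lemma}\label{lem:SD}
There exist $\sigma>\omega$, $L\ge2$, and $c>0$ such that the following hold for
every plant in $\cS$ and every $x^0\in X$:
\begin{itemize}
\item[\rm(i)] $\|T(L)x^0\|\le e^{-\sigma L}\|x^0\|+c\int_0^L|CT(s)x^0|ds$.
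\item[\rm(ii)] Some input achieves $\|x(t)\|+|u(t)|\le ce^{-\sigma t}\|x^0\|$ for
all $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:observability} twice, with $Y=\ell^\infty(\cS,\C^\ell)$ and
$Y=\ell^\infty(\cS,\C^m)$, respectively. First, let $E$ be the $\ell^\infty$-sum of
the complexified state spaces of all plants, and let $S(t)$ and $O(t)$ act
componentwise as $T(t)$ and $CT(t)$. The smoothness hypotheses follow from
\eqref{eq:derivatives}, and \eqref{eq:abstractH} follows from (H1).

Second, let $E$ be the $\ell^\infty$-sum of the dual spaces, and let $S(t)$ and
$O(t)$ act as $T(t)^*$ and $(T(t)B)^*$. For $f,x,u$ as in (H2),
\[
T(t)f=\big(\lambda T(t)-T'(t)\big)x-T(t)Bu.
\]
Pairing with $x^*$ and taking the supremum over $\|f\|\le1$ gives
\eqref{eq:abstractH}.

Choose $L\ge2$ large enough for both applications, and define $\sigma>\omega$ by
$e^{-\sigma L}=e^{-\omega L}/2$. The first application yields (i). The second yields
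\[
\|T(L)^*x^*\|\le\tfrac14e^{-\omega L}\|x^*\|+c\int_1^2|(T(s)B)^*x^*|ds .
\]
The right-hand side is the support function of the convex set
\[
\Big\{\tfrac14e^{-\omega L}z+\int_1^2T(s)Bw(s)ds:\ \|z\|\le1,\
\|w\|_{L^\infty}\le c\Big\}.
\]
By the Hahn--Banach theorem, the closure of this set contains $T(L)x^0$ whenever
$\|x^0\|\le1$. Taking real parts, we find for every real $x^0$ a real input on
$[0,L]$ with $|u|\le c\|x^0\|$ and $\|x(L)\|\le e^{-\sigma L}\|x^0\|$. Iteration and
\eqref{eq:state} give (ii).
\end{proof}

By Lemma~\ref{lem:SD}(ii), there is $c_1$ such that $J^*(x^0)\le c_1\|x^0\|^2$ for
every plant. Fix $\kappa\in(\omega,\sigma)$. For $t_*\ge0$ and $\tau>0$, define
\[
\rho(t):=e^{\kappa\max\{t-t_*,0\}},\qquad
J_\rho(u):=\int_0^\tau\rho(t)^2\big(|y(t)|^2+|u(t)|^2\big)dt.
\]

\begin{lemma}\label{lem:weighted}
There is $c$, independent of $t_*$ and $\tau$, such that every plant in $\cS$ and
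every bounded input satisfy
\[
\int_0^\tau\rho(t)^2\|x(t)\|^2dt\le c\big(\|x^0\|^2+J_\rho(u)\big).
\]
\end{lemma}

\begin{proof}
For $t\ge L$, \eqref{eq:state} gives
$\int_0^L|CT(s)x(t-L)|ds\le c\int_{t-L}^t(|y(s)|+|u(s)|)ds$. Hence
Lemma~\ref{lem:SD}(i) and \eqref{eq:state} yield
\[
\|x(t)\|\le e^{-\sigma L}\|x(t-L)\|
+c\int_{t-L}^t(t-s)^{\theta-1}\big(|y(s)|+|u(s)|\big)ds.
\]
For $t<L$, we use \eqref{eq:state} directly. Note that
$\rho(t)\le e^{\kappa L}\rho(s)$ if $0\le t-s\le L$. By Young's inequality, the norms
in $L^2(0,\tau)$ therefore satisfy
\[
\|\rho x\|_{L^2}\le e^{(\kappa-\sigma)L}\|\rho x\|_{L^2}+c\|x^0\|+cJ_\rho(u)^{1/2}.
\]
The assertion follows because $\kappa<\sigma$.
\end{proof}

Put $\mathcal Y_\tau:=L^2((0,\tau),\R^\ell)$. For each plant, define
$\Psi\in\cL(X,\mathcal Y_\tau)$ by $\Psi x:=CT(\cdot)x$.

\begin{proposition}\label{prop:feedback}
For every $\epsilon\in(0,1/4]$, there exist a positive integer $\tau$, a number $H>0$
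with $1/H\in\mathbb N$, and norm continuous maps
$F_k:\cG_\tau\to\cL(\mathcal Y_\tau,\R^m)$, $0\le k<\tau/H$, with the following
property. For every plant in $\cS$, with impulse response $g$, the feedback
\begin{equation}\label{eq:ideal}
u(kH+t)=F_k(g)\Psi x(kH)\qquad\forall t\in[0,H)
\end{equation}
achieves
\begin{equation}\label{eq:idealbounds}
\|x(\tau)\|\le\epsilon e^{-\omega\tau}\|x^0\|,\qquad
\int_0^\tau\big(|y|^2+|u|^2\big)dt\le J^*(x^0)+2\epsilon\|x^0\|^2.
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity, we may assume that $\|x^0\|=1$. We choose $t_*$, $\tau$, and $H$ in
this order, independently of the plant and of $x^0$.

\emph{Choice of $t_*$.}
Take an input whose cost on $[0,\infty)$ is at most $J^*(x^0)+\epsilon/2$.
Lemma~\ref{lem:weighted}, applied on $[0,t_*]$, gives $t_0\in[0,t_*]$ with
$\|x(t_0)\|^2\le c/t_*$. Let $\tau\ge t_*+1$. At time $t_0$, switch to the input of
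Lemma~\ref{lem:SD}(ii) for the state $x(t_0)$, and at time $\tau-1$ switch to zero.
On $[t_0,\tau]$, we then have
$|y(t)|+|u(t)|\le ce^{-\sigma(t-t_0)}\|x(t_0)\|$ and $\rho(t)\le e^{\kappa(t-t_0)}$.
Thus the resulting input $u_1$ satisfies
$J_\rho(u_1)\le J^*(x^0)+\epsilon/2+c/t_*$, with $c$ independent of $t_*$ and $\tau$.
Fix $t_*$ so large that $J_\rho(u_1)\le J^*(x^0)+\epsilon$.

\emph{Choice of $\tau$.}
Suppose that a bounded input $u$ vanishes on $[\tau-1,\tau]$ and satisfies
$J_\rho(u)\le c_1+1$. Lemma~\ref{lem:weighted} gives
\begin{equation}\label{eq:terminal}
\|x(\tau)\|\le c_0\min_{\tau-1\le t\le\tau}\|x(t)\|\le ce^{-\kappa(\tau-1-t_*)}.
\end{equation}
Since $\kappa>\omega$, we can fix an integer $\tau\ge t_*+1$ for which the right-hand
side is at most $\epsilon e^{-\omega\tau}$.

\emph{Choice of $H$.}
Let $\Pi_H$ be the orthogonal projection of $L^2((0,\tau),\R^m)$ that averages over
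the intervals $[kH,(k+1)H)$. Then $\Pi_H\to I$ strongly as $H\to0$. The convolution
operator $\Gamma_gu:=g*u$ into $\mathcal Y_\tau$ is compact, and it depends norm
continuously on $g\in L^1$. By Lemma~\ref{lem:compact},
$\|\Gamma_g(I-\Pi_H)\|\to0$ uniformly on $\cG_\tau$. In addition,
$\|\rho\Pi_Hu_1\|_{L^2}\le e^{\kappa H}\|\rho u_1\|_{L^2}$ and
$\|u_1\|_{L^2}^2\le c_1+1$. Hence we can fix $H$ such that
\begin{equation}\label{eq:comparison}
J_\rho(\Pi_Hu_1)\le J^*(x^0)+2\epsilon\le c_1+1.
\end{equation}

\emph{Definition of $F_k$.}
Set $F_k:=0$ if $kH\ge\tau-1$. Otherwise, for $g\in\cG_\tau$ and
$\psi\in\mathcal Y_\tau$, minimize
\[
\int_{kH}^\tau\rho(t)^2\Big(\Big|\psi(t-kH)+\int_{kH}^tg(t-s)u(s)ds\Big|^2
+|u(t)|^2\Big)dt
\]
over the inputs that are constant on the grid intervals and vanish on
$[\tau-1,\tau]$. This is a quadratic problem in finitely many variables. Its Hessian
is positive definite and continuous in $g$. Its linear term is given by a bounded
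operator applied to $\psi$, and this operator is norm continuous in $g$. Hence the
first value of the unique minimizer has the form $F_k(g)\psi$ with $F_k$ norm
continuous.

Every tail of a minimizer solves the corresponding tail problem. Therefore
\eqref{eq:ideal} generates the minimizer of $J_\rho$ among the inputs just described.
Since $\Pi_Hu_1$ is one of these inputs and $\rho\ge1$, \eqref{eq:idealbounds}
follows from \eqref{eq:terminal} and \eqref{eq:comparison}.
\end{proof}

\section{Quasi-analytic semigroups and large perturbations}
We now show that the feedback \eqref{eq:ideal} can be evaluated approximately
without knowing $g$ or $x(kH)$.

A \emph{routine} is a finite list of instructions, executed at rational times, for a
vector of registers $v=(w,\xi,\zeta)\in\R^m\times\R\times\R$. The first instruction,
at time $0$, sets $v$ to zero. Each later instruction replaces $v$ by a prescribed
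linear function of $v$ and the current output. Between consecutive instructions, the
input is a prescribed linear function of $v$. Thus a routine is a finite segment of a
controller \eqref{eq:controller} of order $m+2$, for any $h$ of which all its times
are integer multiples.

\begin{theorem}\label{thm:routine}
Let $\tau>0$, and let $F:\cG_\tau\to\cL(\mathcal Y_\tau,\R^m)$ be norm continuous. For
every rational $\delta>0$ and every $\eta>0$, there is a routine on $[0,\delta]$ such
that, for every plant in $\cS$ and every $x^0\in X$, the input and the final value of
$w$ satisfy
\[
|u(t)|\le\eta\|x^0\|\quad\forall t\in[0,\delta),\qquad
|w-F(g)\Psi x^0|\le\eta\|x^0\|.
\]
\end{theorem}

\begin{proof}
\emph{Reduction to monomials.}
Write $y^0:=CT(\cdot)x^0$. Each component of $F(g)\Psi x^0$ equals
$\langle\phi(g),y^0\rangle_{L^2}$ for a continuous map
$\phi:\cG_\tau\to\mathcal Y_\tau$. Using a partition of unity, we approximate $\phi$
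uniformly by a finite sum $\sum_n\chi_n(g)\phi_n$, where $\chi_n\in C(\cG_\tau,\R)$ and
the $\phi_n$ are continuous with compact support in $(0,\tau)$. By
Lemma~\ref{lem:compact}, we may take each $\chi_n$ to be a polynomial in values of the
step response. By \eqref{eq:derivatives}, Riemann sums approximate
$\langle\phi_n,y^0\rangle_{L^2}$ uniformly over all plants and all $\|x^0\|\le1$.
Consequently, up to an error of at most $\eta\|x^0\|/2$, the vector $F(g)\Psi x^0$ is a
finite linear combination, with fixed coefficients in $\R^m$, of monomials
\begin{equation}\label{eq:monomial}
y^0_i(s)\,G_{i_1j_1}(t_1)\cdots G_{i_qj_q}(t_q),\qquad
q\ge0,\quad s,t_1,\dots,t_q\in(0,\tau].
\end{equation}

Choose a rational $\delta_0\in(0,\delta)$ smaller than every $s$ that occurs. Divide
$[0,\delta_0]$ into windows of equal length $2d$, one for each factor of each monomial.
We compute the monomials one after another, from left to right, by the two operations
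below. They involve a parameter $\epsilon\in(0,1)$, which is chosen last. In
particular, the windows do not depend on $\epsilon$. Let $[t_0,t_0+2d]$ be the current
window.

\emph{Reading $y^0_i(s)$.}
Set $\xi=0$ and apply $u=0$, so that $y(t_0+r)=CT(r)x(t_0)$ on the window. By
Lemma~\ref{lem:predict} with $t=s-t_0$, we can accumulate in $\xi$ a linear combination
of output samples that differs from $(CT(s-t_0)x(t_0))_i$ by at most
$\epsilon\|x(t_0)\|$. Hence
\begin{equation}\label{eq:read}
|\xi-y^0_i(s)|\le\epsilon\|x(t_0)\|+c\|x(t_0)-T(t_0)x^0\|.
\end{equation}

\emph{Multiplying $\xi$ by $G_{ij}(t)$.}
Set $\zeta=0$ and keep $\xi$ fixed. Apply $u=0$ on the first half of the window and
$u=\epsilon\xi e_j$ on the second half, where $e_j$ is the $j$th unit vector. With
$f(r):=(CT(r)x(t_0))_i$, we have
\begin{equation}\label{eq:pulse}
y_i(t_0+r)=f(r),\qquad y_i(t_0+d+r)=f(d+r)+\epsilon\xi G_{ij}(r)
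\qquad\forall r\in(0,d).
\end{equation}
Lemma~\ref{lem:predict} gives rational $r_n\in(0,d)$ and real $a_n$ with
$|G_{ij}(t)-\sum_na_nG_{ij}(r_n)|\le\epsilon$. We apply the lemma again at each of the
points $d+r_n$, with tolerance $\epsilon^2/(1+\sum_n|a_n|)$. This gives finitely many
rational $s_k\in(0,d)$ and real $b_k$ with
\[
\Big|\sum_na_nf(d+r_n)-\sum_kb_kf(s_k)\Big|\le\epsilon^2\|x(t_0)\|.
\]
None of these numbers depends on the plant. During the window, accumulate
\[
\zeta=\frac1\epsilon\Big(\sum_na_ny_i(t_0+d+r_n)-\sum_kb_ky_i(t_0+s_k)\Big).
\]
By \eqref{eq:pulse},
\begin{equation}\label{eq:multiply}
|\zeta-G_{ij}(t)\xi|\le\epsilon\big(|\xi|+\|x(t_0)\|\big).
\end{equation}
At the end of the window, copy $\zeta$ into $\xi$.

Whenever a monomial is complete, we add $\xi$ times its coefficient to $w$. On
$[\delta_0,\delta)$, we apply $u=0$.

\emph{Error estimate.}
We claim that, for each window, the following quantities are at most
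$c\epsilon\|x^0\|$, with $c$ independent of $\epsilon$: the input on the window, the
deviation $\|x(t)-T(t)x^0\|$ on the window, and the difference at its end between $\xi$
and the corresponding exact partial product in \eqref{eq:monomial}. Suppose that this
holds for all earlier windows. The exact partial products are bounded by $c\|x^0\|$, so
$|\xi|+\|x(t_0)\|\le c\|x^0\|$ at the start of the current window. The bound on the
input follows at once, the bound on the deviation follows from \eqref{eq:state}, and
the bound on $\xi$ follows from \eqref{eq:read} or \eqref{eq:multiply}. Since the number
of windows is fixed, the claim holds by induction. A sufficiently small $\epsilon$ now
gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop:necessity}.
Assume (b). Let $\epsilon\in(0,1/4]$, and take $\tau$, $H$, and $F_k$ from
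Proposition~\ref{prop:feedback}. Let $\delta\in(0,H)$ be rational and let
$\eta\in(0,1)$. On each interval $[kH,(k+1)H)\subset[0,\tau)$, run the routine of
Theorem~\ref{thm:routine} for $F_k$, with $x(kH)$ as the initial state, and then hold
$u=w$ on $[kH+\delta,(k+1)H)$.

Compare this input with \eqref{eq:ideal}, starting from the same state $x(kH)$. The
difference is at most $c\|x(kH)\|$ on an interval of length $\delta$, and at most
$\eta\|x(kH)\|$ afterwards. Its $L^2$-norm is therefore at most
$c(\delta^{1/2}+\eta)\|x(kH)\|$. By \eqref{eq:state}, the states differ by at most
$c(\delta^\theta+\eta)\|x(kH)\|$. Here $c$ is independent of $\delta$ and $\eta$. Both
closed loops are linear, and the number of intervals is fixed. Hence, as
$\delta,\eta\to0$, the state converges uniformly on $[0,\tau]$ to that generated by
\eqref{eq:ideal}, and the input converges in $L^2$. The convergence is uniform over all
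plants and all $\|x^0\|\le1$. Fix $\delta$ and $\eta$ such that \eqref{eq:idealbounds}
holds with $5\epsilon/4$ in place of $\epsilon$.

All instructions are executed at multiples of some rational $h_0>0$ with $\tau=Nh_0$,
$N\in\mathbb N$. Let us execute them instead at the corresponding multiples of $h_1$.
The operators $T(t)$ and $\int_0^tT(s)B\,ds$ are norm continuous at $t=h_0$, uniformly
on $\cS$. Therefore, as $h_1\to h_0$, the finitely many sampled states and input values
converge, uniformly over all plants and all $\|x^0\|\le1$. By \eqref{eq:state}, so does
the cost over $[0,Nh_1]$. For all $h_1$ near $h_0$, we thus have, with $\tau_1:=Nh_1$,
\begin{equation}\label{eq:period}
\|x(\tau_1)\|\le2\epsilon e^{-\omega\tau_1}\|x^0\|,\qquad
\int_0^{\tau_1}\big(|y|^2+|u|^2\big)dt\le J^*(x^0)+3\epsilon\|x^0\|^2.
\end{equation}
Every sufficiently small $h$ has an integer multiple $h_1$ in this neighborhood. Repeat
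the instructions with period $\tau_1$, leaving the registers and the input unchanged at
the other sampling instants. This defines a periodic controller of order $m+2$ with
sampling period $h$.

The registers are cleared at the start of each period. Hence \eqref{eq:period} applies
to every period and gives
$\|x(n\tau_1)\|\le(2\epsilon)^ne^{-\omega n\tau_1}\|x^0\|$. Between two such clearings,
the state and the registers are bounded by $c\|x(n\tau_1)\|$, where $c$ may now depend
on the controller. Since $2\epsilon\le1/2$, the controller stabilizes $\cS$ with decay
rate greater than $\omega$. Its total cost is at most
\[
J^*(x^0)+\Big(3\epsilon+(c_1+1)\sum_{n\ge1}(2\epsilon)^{2n}\Big)\|x^0\|^2.
\]
As $\epsilon$ was arbitrary, (c) follows.
\end{proof}

We next prove the corollary. The quantities in \eqref{eq:margin} are analogues of the
finite-dimensional distances to unobservability and uncontrollability; cf.\
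\cite{Eising}.

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Choose $w_0,c_A>0$ such that $\|\lambda R(\lambda,A)\|+\|AR(\lambda,A)\|\le c_A$ for
$\re\lambda\ge w_0$, and put $\alpha_0:=1/(4c_A)$. For $D\in\cP_{\alpha,\beta}(A)$ and
$\re\lambda\ge w_1:=\max\{w_0,4\beta c_A\}$, we have $\|DR(\lambda,A)\|\le1/2$, and hence
\begin{equation}\label{eq:sectorial}
\|\lambda R(\lambda,A+D)\|+\|AR(\lambda,A+D)\|\le2c_A.
\end{equation}
By the usual Neumann series and contour integral arguments \cite[Section~II.4.a]{EN},
the family is uniformly analytic, and $R(\lambda,A+D)$ exists and is uniformly bounded
for $\re\lambda\ge-\omega$ and $|\lambda|$ large. Applying \eqref{eq:sectorial} at
$\lambda+\omega+w_1$ also gives
\begin{equation}\label{eq:graph}
\|x\|_{\alpha,\beta}\le c\big(\|(\lambda-A-D)x\|+\|x\|\big)
\qquad\forall x\in\dom(A),\quad\re\lambda\ge-\omega.
\end{equation}
The complexification of the underlying real plant is the direct sum of the given plant
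and its conjugate, and the half-plane is invariant under conjugation. By
Theorem~\ref{thm:main}, it thus suffices to show that \eqref{eq:margin} holds for some
$d>1$ if and only if (H1) and (H2) hold uniformly for the complex plants $(A+D,B,C)$.

Assume (H1) and (H2). Let $Cx=0$, $\|x\|_{\alpha,\beta}=1$, and $f:=(\lambda-A)x$.
Choose a linear functional $\phi$ on $\dom(A)$ with $\phi(x)=1$ and
$|\phi(\cdot)|\le\|\cdot\|_{\alpha,\beta}$. For $D:=\phi(\cdot)f/\max\{1,\|f\|\}$, (H1)
and \eqref{eq:graph} give $1\le c\max\{\|f\|-1,0\}$. This proves \eqref{eq:margin1}.

Next let $x^*\in\ker B^*$ be a unit vector, put
$\psi:=\langle(\lambda-A)\,\cdot\,,x^*\rangle$, and suppose that
$|\psi(\cdot)|\le(1+\eta)\|\cdot\|_{\alpha,\beta}$ for some $\eta\in(0,1)$. Take a unit
vector $f$ with $s:=\langle f,x^*\rangle\in(1-\eta,1]$, and put
$D:=\psi(\cdot)f/(1+\eta)$. By (H2) and \eqref{eq:graph}, the equation
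$(\lambda-A-D)x-Bu=f$ has a solution with $x\in\dom(A)$ and
$\|x\|_{\alpha,\beta}\le c$. Pairing with $x^*$ gives
\[
1-\eta<s=\psi(x)\frac{1+\eta-s}{1+\eta}\le2c\eta.
\]
Hence $\eta>1/(1+2c)$, which proves \eqref{eq:margin2}.

Conversely, assume \eqref{eq:margin}. We need only consider $\lambda$ in a bounded set.
Fix a linear right inverse $C^+:C(\dom(A))\to\dom(A)$ of $C$. For $x\in\dom(A)$, the
vector $x':=x-C^+Cx$ lies in $\ker C$, so
$\|(\lambda-A-D)x'\|\ge(d-1)\beta\|x'\|$. Since the graph norm of $C^+Cx$ is at most
$c|Cx|$, (H1) follows.

By \eqref{eq:margin2} and the Hahn--Banach theorem, the closure of
$\{(\lambda-A)x-Bu:\|x\|_{\alpha,\beta}\le1/d,\ u\in\C^m\}$ contains the unit ball of
$X$. Thus every $f\in X$ can be written as
\[
f=(\lambda-A)x-Bu+e,\qquad \|x\|_{\alpha,\beta}\le\frac{\|f\|}{d},\qquad
\|e\|\le\frac{1-1/d}{2}\|f\|.
\]
Taking $u$ orthogonal to $\ker B$, we also have $|u|\le c\|f\|$. The residual
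$f-(\lambda-A-D)x+Bu=e+Dx$ has norm at most $\frac12(1+1/d)\|f\|$. Repeating this step
with the residual and summing the resulting geometric series gives (H2).
\end{proof}

\section{Non-quasi-analytic semigroups and rank-one perturbations}
This section is concerned with Theorem~\ref{thm:sharp}, and $\mu$ now satisfies its
hypotheses. We first show that a semigroup of class $\mu$ can produce a true delay.

Take $b$ from Theorem~\ref{thm:DC}(ii). For $\Lambda\ge1$, let $Z$ be the Hilbert space
of smooth functions $z:[0,\infty)\to\R$ that vanish on $[2,\infty)$ and satisfy
\[
\|z\|_Z^2:=\sum_{n=0}^\infty\frac{1}{(\Lambda^nM_n)^2}
\int_0^2e^{2nr}|z^{(n)}(r)|^2dr<\infty.
\]
Fix $\Lambda$ so large that $b\in Z$, and rescale $b$ so that $\|b\|_Z=1$. The functional
$z\mapsto z(0)$ is bounded on $Z$.

\begin{lemma}\label{lem:shift}
The left shift $S(t)z:=z(\cdot+t)$ is a strongly continuous contraction semigroup on $Z$
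with $S(2)=0$. It is differentiable for $t>0$, and its generator $A_Z$ satisfies
$\|A_Z^kS(t)\|\le\nu(t)^kM_k$ for some function $\nu$, all $t>0$, and all $k\ge1$.
\end{lemma}

\begin{proof}
The weights are nondecreasing in $r$, which gives contractivity. Strong continuity
follows from the continuity of translations in $L^2$ and dominated convergence in the
sum. If $z,z'\in Z$, then $S(t)z-z=\int_0^tS(s)z'ds$, so $z\in\dom(A_Z)$ and $A_Zz=z'$.
A change of variables gives
\[
\|(S(t)z)^{(k)}\|_Z\le\Lambda^k\sup_{n\ge0}\Big(e^{-nt}\frac{M_{n+k}}{M_n}\Big)\|z\|_Z.
\]
Since $\mu_n$ is nondecreasing and $\mu_n/n^p$ is nonincreasing,
\[
\frac{M_{n+k}}{M_n}\le\mu_{n+k}^k\le\Big(1+\frac nk\Big)^{pk}\mu_k^k,\qquad
M_k\ge\mu_k^k\Big(\frac{k!}{k^k}\Big)^p\ge e^{-pk}\mu_k^k.
\]
The assertion follows with $\nu(t):=\Lambda e^p\sup_{r\ge0}e^{-rt}(1+r)^p$.
\end{proof}

We also use the following consequence of the Remez inequality \cite[Section~5.1]{BE}. If
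$P$ is a real polynomial of degree at most $n$ and $E$ is a closed subset of positive
measure $|E|$ of a compact interval $I$, then
\begin{equation}\label{eq:remez}
\max_I|P|\le(4|I|/|E|)^n\max_E|P|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $a>\log(8/\epsilon)$. On $X:=\R\oplus Z$, define
\[
A(\zeta,z):=(a\zeta,A_Zz+\zeta b),\quad D_0(\zeta,z):=(0,\zeta b),\quad
Bu:=(u,0),\quad C(\zeta,z):=z(0),
\]
with $\dom(A):=\R\oplus\dom(A_Z)$. With $q:=1+s\in[1-\epsilon,1+\epsilon]$, the perturbed
plant is
\begin{equation}\label{eq:delayplant}
\dot\zeta(t)=a\zeta(t)+u(t),\qquad \dot z(t)=A_Zz(t)+q\zeta(t)b,\qquad y(t)=z(t)(0).
\end{equation}
The transformation $(\zeta,z)\mapsto(\zeta,z-q\zeta R(a,A_Z)b)$ turns its generator into
$a\oplus A_Z$. This transformation and its inverse are bounded uniformly in $q$. By
Lemma~\ref{lem:shift}, $\cS$ is uniformly of class $\mu$.

Let $\re\lambda\ge-\omega$. Then $\|R(\lambda,A_Z)\|\le2e^{2\omega}$. For $f=(f_1,f_2)$,
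the choice $x=(0,R(\lambda,A_Z)f_2)$ and $u=-f_1$ gives (H2). If
$(\lambda-A-sD_0)(\zeta,z)=f$, then $z=R(\lambda,A_Z)(f_2+q\zeta b)$ and
\[
(\lambda-a)\zeta=f_1,\qquad
q\,\widehat b(\lambda)\zeta=z(0)-(R(\lambda,A_Z)f_2)(0),
\]
where $\widehat b(\lambda):=\int_1^2e^{-\lambda r}b(r)dr$. Since $\widehat b(a)>0$, the
function $|\lambda-a|+|\widehat b(\lambda)|$ has a positive lower bound on $\C$. As
$q\ge1/2$, we obtain $|\zeta|\le c(\|f\|+|z(0)|)$, and (H1) follows.

Now fix any controller \eqref{eq:controller}, and let $v_0=0$ and $x^0=(1,0)$. Consider
its closed loop with \eqref{eq:delayplant} for all real $q$. We have
\[
y(t)=q\int_0^tb(t-r)\zeta(r)dr,
\]
and $b$ vanishes on $[0,1]$. Hence $y=0$, $u=0$, and $\zeta(t)=e^{at}$ on $[0,1]$. Suppose
that $\zeta$ is a polynomial in $q$ of degree at most $n-1$ on $[0,n]$, with coefficients
continuous in $t$. Then $y$ is a polynomial in $q$ of degree at most $n$ on $[0,n+1]$. By
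the linearity and causality of the controller, so are $u$ and $\zeta$. Thus
$P_n(q):=\zeta(n)$ is a polynomial of degree at most $n$ for every $n$. For $q=0$, the
output and the input vanish, so $P_n(0)=e^{an}$.

Suppose that the trajectory is bounded for every $q\in[1-\epsilon,1+\epsilon]$. The closed
sets
\[
E_j:=\{q\in[1-\epsilon,1+\epsilon]:|P_n(q)|\le j\ \text{for all }n\}
\]
then increase to the whole interval, so $|E_j|\ge\epsilon$ for some $j$. Inequality
\eqref{eq:remez} with $I=[0,2]$ gives $e^{an}\le j(8/\epsilon)^n$ for all $n$. This
contradicts the choice of $a$.
\end{proof}

\section{Examples}
We apply Theorem~\ref{thm:main} to two families of diffusion equations, and then note why
periodicity is needed. In the first two examples, the uncertainty bound $r\ge1$ and the
rate $\omega\ge0$ are arbitrary.

\begin{example}[Unknown diffusion matrix and potential]
Let $\Omega\subset\R^N$ be bounded, open, and connected. On $X:=L^2(\Omega)$, consider all
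operators
\[
Ax=\operatorname{div}(a\nabla x)+qx
\]
with Dirichlet boundary conditions, where $a$ is a symmetric matrix function with
$r^{-1}I\le a\le rI$ and Lipschitz constant at most $r$, and $\|q\|_{L^\infty}\le r$. These
operators are self-adjoint and bounded above by $r$, so their semigroups are uniformly
analytic. Let $\Omega_1,\Omega_2\subset\Omega$ be nonempty open sets, and let $(\phi_i)$ and
$(\psi_i)$ be orthonormal bases of $L^2(\Omega_1)$ and $L^2(\Omega_2)$, extended by zero.
Put
\[
B_nu:=\sum_{i=1}^nu_i\phi_i,\qquad C_nx:=(\langle x,\psi_i\rangle)_{i=1}^n.
\]

We claim that (H1) holds uniformly for all large $n$. Otherwise, there are operators $A_n$
in the family, unit vectors $x_n$, and $\lambda_n$ with $\re\lambda_n\ge-\omega$ such that
$(\lambda_n-A_n)x_n\to0$ and $|C_nx_n|\to0$. Taking the inner product with $x_n$ shows that
$(\lambda_n)$ is bounded and that $(x_n)$ is bounded in $H_0^1(\Omega)$. Along a
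subsequence, $\lambda_n\to\lambda$, $a_n\to a$ uniformly, $q_n\to q$ weakly$^*$, and
$x_n\to x$ in $L^2$ and weakly in $H_0^1$. The limit is a unit vector that solves
$\operatorname{div}(a\nabla x)+qx=\lambda x$ and vanishes on $\Omega_2$. This contradicts
unique continuation from open sets for second-order elliptic operators with real Lipschitz
principal coefficients and bounded lower-order coefficients
\cite[Theorem~17.2.6]{Hormander3}.

The same argument with $B_n^*$ in place of $C_n$ shows that the adjoint of the closed
operator $(x,u)\mapsto(\lambda-A)x-B_nu$ is uniformly bounded below, which gives (H2).
Thus, with finitely many actuators in $\Omega_1$ and sensors in $\Omega_2$, one periodic
controller stabilizes all these equations with decay rate greater than $\omega$ and with
nearly optimal cost.
\end{example}

\begin{example}[Boundary control with unknown coefficients]
Consider
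\[
z_t=az_{\xi\xi}+b(\xi)z_\xi+q(\xi)z,\qquad z_\xi(t,0)=0,\quad z_\xi(t,1)=ku(t),
\qquad y(t)=z(t,0),
\]
where $a$ and $k$ are constants with $a,|k|\in[1/r,r]$, and $b,q\in C[0,1]$ are bounded by
$r$. The sign of $k$ is unknown, and no common modulus of continuity is assumed.

Let $X:=C[0,1]$, let $\mathcal A$ denote the differential expression, and let $A$ be its
Neumann realization. The lower-order terms have relative bound zero, uniformly in the
coefficients, so the semigroups are uniformly analytic. For large real $\lambda$, the
control operator is $B=(\lambda-A)x_\lambda$, where $(\lambda-\mathcal A)x_\lambda=0$,
$x_\lambda'(0)=0$, and $x_\lambda'(1)=k$. Explicitly,
\[
x_\lambda=e_\lambda+R(\lambda,A)(be_\lambda'+qe_\lambda),\qquad
e_\lambda(\xi):=\frac{k\cosh(\sqrt{\lambda/a}\,\xi)}{\sqrt{\lambda/a}\,\sinh\sqrt{\lambda/a}}.
\]
Hence $\|x_\lambda\|\le c\lambda^{-1/2}$ for $\lambda\ge\lambda_0$, with $\lambda_0$
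independent of the plant. The choice $\lambda=\lambda_0+1/t$ gives
$\|T(t)B\|\le ct^{-1/2}$ on $(0,1]$, so \eqref{eq:basic} holds with $\theta=1/2$.

For $\re\lambda\ge-\omega$ and $|\lambda|$ large, (H1) and (H2) follow from the uniform
resolvent bound. For bounded $\lambda$, Gronwall's inequality shows that the solutions of
$(\lambda-\mathcal A)x=f$ with $x'(0)=0$ satisfy $\|x\|_{C^1}\le c(\|f\|+|x(0)|)$. This
gives (H1). The solution with $x(0)=0$, together with $u:=x'(1)/k$, gives (H2).
Consequently, one periodic controller of order three stabilizes all these equations with
decay rate greater than $\omega$, however many unstable modes they have.
\end{example}

\begin{example}[Time-invariant controllers do not suffice]
The two scalar plants $\dot x=x\pm u$, $y=x$, satisfy the uniform Hautus condition.
Consider a time-invariant controller \eqref{eq:controller} with transfer function
$n(z)/d(z)$, where $d(z):=\det(zI-P_0)$. The closed-loop characteristic polynomials are
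$(z-e^h)d(z)\mp(e^h-1)n(z)$, and they take opposite values at $z=e^h$. A monic real
polynomial with all roots in the open unit disk is positive at $e^h$. By this classical
argument, the controller cannot stabilize both plants.
\end{example}

\section{Concluding remarks}
For families that are uniformly of a quasi-analytic class, the only obstruction to
stabilization by one linear periodic sampled-data controller is the failure of the uniform
Hautus condition. When the condition holds, $m+2$ controller states suffice, and ignorance
of the plant costs arbitrarily little in the noise-free linear-quadratic criterion. In the
non-quasi-analytic classes of Theorem~\ref{thm:sharp}, delays create a further obstruction.

Our results are existence theorems. The sampling period, the controller period, and the
gains depend on the family, and we have not estimated them. The predictors of
Lemma~\ref{lem:predict} may have very large coefficients, so strong amplification of
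measurement noise is to be expected. Quantifying the trade-off between the size of the
uncertainty, the sampling rate, and the sensitivity to noise remains open.

\end{document}
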